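# Unified Propagation and Scaling under Arbitrary Clamping Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Teh and Welling state that unified propagation and scaling (UPS) converges to a stationary point of the Bethe free energy whenever each hidden node is unclamped infinitely often. We study this claim for finite pairwise models with strictly positive potentials. It is false as stated: there is a model and such a schedule for which no limit point is stationary. For every graph and all pair potentials, however, it holds once the node potentials avoid the zero set of a nonzero polynomial. It then holds simultaneously for all observed marginals, all initial beliefs and all such schedules, however long a node stays clamped. For fixed observed marginals and generic node potentials, convergence is geometric in the number of passes through the hidden nodes. In that setting, adding one negative curvature step per pass makes the limit a strict local minimum, with an error bound independent of the schedule and the initial beliefs.

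## 1 Introduction

Fixed points of loopy belief propagation are stationary points of the Bethe free energy [2], but the iteration may never reach one. UPS [1] and CCCP [3] avoid this problem by descending the free energy directly. At each step UPS clamps enough nodes to break all loops, and minimizes over the others. Call the clamping schedule *fair* if every hidden node is unclamped infinitely often. The main result of [1], Theorem 5, asserts without a detailed proof that fairness gives convergence to a local minimum or saddle point. Later guarantees need much more control over the order of updates. The gradient method of Shin [4] and the Bregman ADMM of Khoo, Tang and Toh [5] update all nodes in every iteration. The Łojasiewicz analysis of nonconvex block descent by Xu and Yin [6] requires every block to be visited in every time window of a fixed length. Arbitrary fair orders have been analysed for convex problems such as products of projections [7, 8], but the Bethe free energy is not convex.

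We show that fairness alone is not enough, and that it becomes enough for generic node potentials. With the observed marginals fixed, it generically gives a geometric rate per pass as well. The main new ingredient is a finiteness theorem: generically, no choice of clamped marginals produces a continuum of stationary points. This is false for general analytic functions. It holds here because the gradient of the Bethe free energy consists of logarithms of algebraic functions.

Section 2 sets up the problem, and section 3 proves the finiteness theorem. Section 4 derives convergence and rates, and gives a variant of UPS whose limit is generically a strict local minimum. Section 5 contains the counterexample.

## 2 Generalized Inference and UPS

This section recalls UPS and rewrites it as block descent on a function of the node beliefs. Let $G$ be a finite graph whose nodes have finite state spaces. All potentials $\psi_i,\psi_{ij}$ are strictly positive throughout. Nodes in $V$ have prescribed marginals $\widehat o_i$, and the set $H$ of the remaining nodes is hidden. We delete states with $\widehat o_i(x_i)=0$. The Bethe free energy of beliefs $Q=\{b_{ij},b_i\}$ is

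$$\mathcal F(Q)=\sum_{(ij)}\sum_{x_i,x_j} b_{ij}\log\frac{b_{ij}}{\psi_{ij}b_ib_j}+\sum_i\sum_{x_i}b_i\log\frac{b_i}{\psi_i}. \tag{1}$$

Here $b_{ij}$ is constrained to have marginals $b_i,b_j$, and $b_i=\widehat o_i$ on $V$.

**Algorithm UPS** [1]

1. Choose any initial beliefs $Q^{(0)}$.
2. At step $t$, choose a block $B_t\subset H$ of unclamped nodes which induces a forest.
3. Let $Q^{(t)}$ minimize $\mathcal F$ with the node beliefs outside $B_t$ held fixed, and return to 2.

As in [1], the minimization is exact. We cut the schedule into consecutive passes, called *rounds*. A round ends as soon as its blocks cover $H$. A schedule is fair exactly when it has infinitely many rounds, and their lengths are unrestricted.

Give each node a reference state $0$ and normalize $\psi_i(0)=1$. With coordinates $b_i(x)$ for $i\in H$ and $x\ne0$, the positive node beliefs form an open convex set $\Omega\subset\mathbb R^n$. Let $\theta\in\mathbb R^n$ have entries $\log\psi_i(x)$. For $S\subset H$, an *$S$-slice* is a subset of $\Omega$ obtained by fixing the beliefs outside $S$. A property holds for *generic* node potentials if it holds off the zero set of a nonzero polynomial in the $\psi_i(x)$. In particular it holds almost surely when $\theta$ has a density. The letters $c,C$ denote positive constants depending only on the model, and may change from line to line.

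A map is *Nash* if it is analytic and semialgebraic. We use the following standard facts [9, 10].

- First-order definitions over the reals give semialgebraic sets, and a point can be chosen semialgebraically from each nonempty fibre of such a set.
- A semialgebraic map does not raise dimension. If its domain is open and nonempty, it is Nash on some nonempty open subset.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and Nash functions are algebraic.

**Eliminating the pair beliefs.** As in [11, 5], fix $b\in\Omega$ and minimize (1) over the pair beliefs. Each edge problem is strictly convex. By Sinkhorn's scaling theorem [12] its solution is the unique table with the given marginals of the form

$$b_{ij}=\psi_{ij}\,\nu_{ij}(x_i)\,\nu_{ji}(x_j),\qquad \nu>0. \tag{2}$$

Call the result $Q(b)$ and put $f(b)=\mathcal F(Q(b))$. The map $Q(b)$ is semialgebraic by (2), and analytic by the implicit function theorem. The Hessian in the eliminated variables is positive definite. So $Q(b)$ is a stationary point, or a nondegenerate local minimum, of $\mathcal F$ exactly when $b$ is one of $f$.

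Define messages $M_{ji}(x_i)=\sum_{x_j}\psi_{ij}\nu_{ji}(x_j)$, so that $b_i=\nu_{ij}M_{ji}$. Up to constants, $\log\nu_{ij}$ and $\log\nu_{ji}$ are the Lagrange multipliers for minimizing $\sum b_{ij}\log(b_{ij}/\psi_{ij})$ with given marginals. Therefore

$$\frac{\partial f}{\partial b_i(x)}=\log\left[\frac{b_i(x)}{b_i(0)}\prod_{j\sim i}\frac{M_{ji}(0)}{M_{ji}(x)}\right]-\theta_i(x). \tag{3}$$

Write this as $\nabla f=\log\Gamma-\theta$. The ratios $\nu_{ij}(x)/\nu_{ij}(0)$ are rational functions of $b_{ij}$, so $\Gamma$ is a positive Nash map. It does not depend on $\theta$.

**The boundary.** The message ratios in (3) and their reciprocals are at most $\max\psi_{ij}/\min\psi_{ij}$. Hence $f-\sum_{i\in H}\sum b_i\log b_i$ is Lipschitz on $\Omega$. Since $x\log x$ has slope $-\infty$ at $0$, the minimum of $f$ over the closure of a slice is attained in the slice itself.

The same bound shows that $\nabla_if=0$ forces $b_i\ge\beta$, where $\beta>0$ depends only on the potentials. Let $K\subset\Omega$ be the compact convex set on which all hidden node beliefs are at least $\beta/2$.

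**Convexity on forests.** We use a charging argument of the kind in [13]. Let $B$ induce a forest, and let $d$ be a feasible variation of positive beliefs $Q$ with $d_i=0$ outside $B$. Put $\|d_\bullet\|^2=\sum d_\bullet^2/b_\bullet$ and let $n_i$ be the degree of $i$. The second derivative of $\mathcal F$ along $d$ is

$$\sum_{(ij)}\|d_{ij}\|^2+\sum_{i\in B}(1-n_i)\|d_i\|^2 .$$

Root each tree of the forest. Charge each tree edge to its parent end, and each edge leaving $B$ to its end in $B$. A root receives $n_i$ edges, and any other node of $B$ receives $n_i-1$. So the second derivative equals

$$\sum_{\text{roots } i}\|d_i\|^2+\sum_{(ij)\text{ charged to }i}\big(\|d_{ij}\|^2-\|d_i\|^2\big)+\sum_{(ij)\text{ uncharged}}\|d_{ij}\|^2 .$$

Every term is nonnegative by Cauchy–Schwarz. If all vanish, working down from the roots gives $d=0$. Thus $\mathcal F$ has a positive definite Hessian on the clamped problem, and its Schur complement $\nabla^2_{BB}f$ is positive definite too.

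A UPS step therefore moves to the unique stationary point of the $B$-slice, and leaves all unclamped beliefs at least $\beta$. Zeros in the initial beliefs do no harm, because a clamped node can be treated as observed. The implicit function theorem and uniform strong convexity on $K$ now give the following.

**Theorem 1** *A UPS step with block $B$ acts on $\Omega$ by an analytic map $b\mapsto b'$ which preserves $K$. Every run lies in $K$ from the end of its first round. For $b\in K$,*

$$\nabla_Bf(b')=0,\qquad |b'-b|^2\le C\big(f(b)-f(b')\big),\qquad |b'-b|\le C|\nabla f(b)|. \tag{4}$$

## 3 Stationary Points under Clamping

While some nodes stay clamped, the others may drift a long way at almost no cost in free energy. Nondegeneracy of the stationary points of $f$ does not prevent this. Consider exact coordinate descent on

$$q=\tfrac12(v-w)^2+y_1(1-v)+y_2(1+v)+6(y_1^2+y_2^2),$$

started with $v<1$ and $0<2y_2\le y_1\le4y_2$. Updating $w$ and then $v$ increases $v$ by $y_1-y_2\in[y_2,3y_2]$. Repeat until $v-1\in[3y_2,6y_2]$, and then update $y_1$ to $(v-1)/12\in[y_2/4,y_2/2]$. This is the mirror image of the starting position. Continuing gives a bounded fair run with $y\to0$ and $\partial_{y_1}q+\partial_{y_2}q\to2$. The Hessian of $q$ is invertible, so adding a linear term only translates the example.

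The cause is the line of stationary points in the slice $y=0$. Sard's theorem excludes such a line generically in any one slice, but the schedule has a continuum of slices to choose from. For the Bethe free energy we can exclude it in all slices at once.

**Theorem 2** *Fix $G$ and the pair potentials. For generic node potentials the following holds simultaneously for all $V$, all observed marginals and all $S\subset H$: every $S$-slice contains only finitely many points with $\nabla_Sf=0$.*

*Proof.* Clamped and observed nodes play the same role here. Fix $S$ and the supports of the marginals outside $S$. There are finitely many such choices, so it suffices to treat one. Delete the states outside these supports. Let $b$ denote the beliefs on $S$ and $y$ all other node marginals, and let $f_0(b,y)$ be $f$ with all node potentials equal to $1$. Applying (3) with every node regarded as hidden gives $\nabla f_0=\log\Gamma$ in both $b$ and $y$.

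Let $\psi=e^\theta$ be the vector of node potentials on $S$. Stationarity in the slice is the semialgebraic condition

$$\Gamma_S(b,y)=\psi. \tag{5}$$

If (5) has infinitely many solutions $b$, then some coordinate of these solutions fills an interval. Let $E_l$ be the set of $\psi$ for which this happens in coordinate $l$ for some $y$. It is semialgebraic, so we need only show that it has empty interior.

Suppose not. On an open subset of $E_l$, choose semialgebraically a value $y(\psi)$ and an open interval $I(\psi)$. For $s\in I(\psi)$ choose a solution $b(\psi,s)$ whose $l$th coordinate is $s$. After shrinking the open set, $y$ and the endpoints of $I$ are Nash. The domain of $b$ is then open, so $b$ is Nash on an open box within it.

Differentiate $\nabla_bf_0(b,y)=\theta$ with respect to $s$, denoted by a dot, and with respect to $\theta$. With $A=\nabla^2_{bb}f_0$ and $A'=\nabla^2_{by}f_0$ we get

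$$A\dot b=0,\qquad A\,\partial_\theta b+A'\,\partial_\theta y=\mathrm{Id}.$$

Multiplying the second equation on the left by $\dot b^{\mathsf T}$ gives

$$\dot b^{\mathsf T}=\dot b^{\mathsf T}A'\,\partial_\theta y=\Big(\frac{d}{ds}\nabla_yf_0\Big)^{\mathsf T}\partial_\theta y .$$

Now fix $\theta$. The matrix $\partial_\theta y$ does not depend on $s$. The entries of $\nabla_yf_0$ have the form $\log\gamma_k(s)$ for positive Nash functions $\gamma_k$. So coordinate $l$ reads

$$1=\sum_k a_k\,\frac{\dot\gamma_k(s)}{\gamma_k(s)} \tag{6}$$

with real constants $a_k$.

The classical trace argument from Liouville's theory of integration [14] rules this out. The $\gamma_k$ generate an extension of $\mathbb R(s)$ of finite degree $e\ge1$. The trace of $\dot\gamma_k/\gamma_k$ is $\dot R_k/R_k$, where the nonzero rational function $R_k$ is the norm of $\gamma_k$. Taking traces in (6) gives $e=\sum_ka_k\dot R_k/R_k$. The right side tends to $0$ as $s\to\infty$, a contradiction. ∎

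For rates we need one more condition. Call a model *regular* if all its slices have finitely many stationary points and, at every stationary point of $f$, the matrix $\nabla^2_{SS}f$ is invertible for every nonempty $S\subset H$.

Fix the observed marginals. The Hessian of $f$ does not depend on $\theta$. By Sard's theorem some $\theta$ is a regular value of $\log\Gamma$, and at a minimizer of the corresponding $f$ the Hessian is positive definite. So none of the Nash functions $\det\nabla^2_{SS}f$ vanishes identically on $\Omega$. The union $Z$ of their zero sets has dimension less than $n$, and so does $\Gamma(Z)$. Stationary points satisfy $\Gamma(b)=e^\theta$, so they avoid $Z$ when $e^\theta\notin\Gamma(Z)$. Together with Theorem 2 this proves:

**Theorem 3** *Fix $G$, the pair potentials and the observed marginals. For generic node potentials the model is regular.*

## 4 Convergence for Every Fair Schedule

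We prove convergence in subsection 4.1, a rate in subsection 4.2, and the result on local minima in subsection 4.3. The first two arguments use induction on the set of nodes allowed to move. This device goes back to Amemiya and Ando [7]. Path length bounds for linear projections appear in [8].

A *path* is a finite sequence of consecutive UPS iterates in $K$. Its *drop* is the total decrease of $f$ along it. It is an *$S$-path* if all its blocks lie in $S$. We cut an $S$-path greedily into *$S$-rounds*, each ending as soon as its blocks cover $S$, and a remainder. The remainder is an $S'$-path for some $S'\subsetneq S$, and so is each $S$-round without its last step.

For each $i\in S$, the gradient $\nabla_if$ vanishes somewhere on each $S$-round. Since $\nabla f$ is Lipschitz on $K$, at every point of an $S$-round we have

$$|\nabla_Sf|\le C\cdot(\text{diameter of that } S\text{-round}). \tag{7}$$

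### 4.1 Small drops give small movements

**Theorem 4** *Suppose every slice has finitely many stationary points. For each $\varepsilon>0$ there is $\delta>0$ such that every path with drop at most $\delta$ has diameter at most $\varepsilon$.*

*Proof.* We prove this for $S$-paths by induction on $S$, the case $S=\emptyset$ being trivial. Suppose the $S$-paths $P_1,P_2,\dots$ have drops tending to $0$ and diameters above $\varepsilon$. By the induction hypothesis and (4), the largest diameter of an $S$-round or remainder in $P_j$ tends to $0$. So for large $j$ the path $P_j$ contains a complete $S$-round. By (7), $\nabla_Sf\to0$ uniformly on the $S$-rounds of $P_j$, and hence on all of $P_j$.

A subsequence of the $P_j$ converges in the Hausdorff metric to a compact subset of $K$ of diameter at least $\varepsilon$. This set lies in a single $S$-slice, because each $P_j$ does. It is connected, because the step sizes tend to $0$. Finally, $\nabla_Sf$ vanishes on it. This contradicts finiteness. ∎

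Along a run, $f$ decreases and is bounded below, so the drops of its tails tend to $0$. By Theorem 4 the run is a Cauchy sequence. If the schedule is fair, each $\nabla_if$ vanishes at infinitely many iterates, so the limit is stationary.

### 4.2 Counting rounds

Now let the model be regular. We use the following observation twice.

**Counting rule.** Suppose intervals with disjoint interiors have lengths $\delta_k$, and the $k$th lies within distance $C\delta_k$ of a fixed number. Then for each $\eta>0$, at most $4C$ of them have $\eta/2<\delta_k\le\eta$. Indeed, all of these lie in one interval of length $2C\eta$. Summing over dyadic values of $\eta$ gives $\sum_k\sqrt{\delta_k}\le C'\max_k\sqrt{\delta_k}$.

We first show that each stationary point $b^*$ is the centre of a ball $N\subset K$ such that

$$\text{every path in }N\text{ has length at most }C\sqrt{\text{drop}}. \tag{8}$$

By regularity, the map $b\mapsto(\nabla_Sf(b),b_{H\setminus S})$ is a diffeomorphism near $b^*$ for every $S$. For $N$ small and $b\in N$, let $z$ be the local preimage of $(0,b_{H\setminus S})$. It depends only on the $S$-slice of $b$, and

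$$|b-z|\le C|\nabla_Sf(b)|,\qquad |f(b)-f(z)|\le C|\nabla_Sf(b)|^2. \tag{9}$$

We prove (8) for $S$-paths by induction on $S$. By the induction hypothesis and (4), an $S$-round with drop $\delta_k$ has length at most $C\sqrt{\delta_k}$. By (7) and (9), the values of $f$ on it lie within $C\delta_k$ of $f(z)$. All $S$-rounds of the path share the same $z$, so the counting rule bounds their total length by $C\sqrt{\text{drop}}$. The induction hypothesis covers the remainder, and (8) follows.

Next we show that

$$\text{every round in }K\text{ with drop }\delta\text{ lies within }C\sqrt\delta\text{ of a single stationary point.} \tag{10}$$

If $\delta$ is below a suitable constant $\delta_0$, Theorem 4 and (7) make the diameter of the round and the gradient on it as small as we wish. By compactness the round then lies in one of the finitely many balls $N$. Now (8), (7) and (9) with $S=H$ give (10). For $\delta\ge\delta_0$ we simply enlarge $C$.

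By (10), the values of $f$ on a round with drop $\delta$ lie within $C\delta$ of one of finitely many critical values. Drops are bounded, so the counting rule gives, for $0<\varepsilon<1/2$:

$$\text{all but }C\log(1/\varepsilon)\text{ rounds lie within }\varepsilon\text{ of a stationary point.} \tag{11}$$

Finally, let a fair run converge to $b^*$, and let $r_k\ge0$ be the value of $f-f(b^*)$ at the start of round $k$. For large $k$ the stationary point in (10) is $b^*$, so $r_k\le C(r_k-r_{k+1})$. Hence $r_{k+1}\le\rho^2r_k$, where $\rho<1$ depends only on the model. By (8) and (10), both the length of round $k$ and its distance from $b^*$ are at most $C\sqrt{r_k}$. The map $Q(b)$ is Lipschitz on $K$, so these bounds carry over to the pair beliefs. With Theorems 2 and 3 we arrive at the main result.

**Theorem 5** *Fix a finite graph and strictly positive pair potentials.*

*(a) For generic node potentials, UPS converges to a stationary point of $\mathcal F$ for all observed marginals, all initial beliefs and all fair schedules.*

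*(b) Fix the observed marginals as well. For generic node potentials there are $C$ and $\rho<1$ such that, for all initial beliefs and all fair schedules:*

- *the run has finite length;*
- *during round $k$ its distance from its limit is $O(\rho^k)$, where the implied constant may depend on the run;*
- *for $0<\varepsilon<1/2$, at most $C\log(1/\varepsilon)$ rounds contain an iterate farther than $\varepsilon$ from the set of stationary points.*

The exceptional potentials do not depend on the schedule, so the blocks may be chosen at random, greedily or by an adversary. The rate has to be measured in rounds, since a fair schedule may repeat one block for arbitrarily long.

### 4.3 Leaving saddle points

UPS started at a saddle point stays there, so no statement about all initial beliefs can exclude saddles. (For two blocks and a random start, they are excluded under a rank condition in [15].) We therefore add a standard negative curvature step [16].

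**Algorithm UPS-P** *UPS with probes*

1. Run UPS until round $k$ ends, at node beliefs $b$.
2. Let $\xi$ be a unit eigenvector for the least eigenvalue of $\nabla^2f(b)$.
3. Replace $b$ by $b+\xi/k$ if every node belief keeps at least half its value and $f$ decreases.
4. Continue with round $k+1$.

**Theorem 6** *For a regular model there are $C$ and $\rho<1$ with the following property. For all initial beliefs and all fair schedules, UPS-P converges to a strict local minimum $Q^*$ of $\mathcal F$, and $\|Q^{(t)}-Q^*\|\le C\rho^k$ throughout round $k$.*

*Proof.* All hidden node beliefs are at least $\beta$ at the end of a round, so accepted probes stay in $K$. Since $f$ never increases, (11) still holds. Take a large integer $k_0$ depending only on the model. All but $O(\log k_0)$ of the rounds $k_0,\dots,2k_0$ end within $k_0^{-2}$ of a stationary point $b^*$.

Suppose $b^*$ is not a local minimum. By regularity its Hessian has a negative eigenvalue. Taylor expansion gives

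$$f(b)=f(b^*)+O(k_0^{-4}),\qquad f(b+\xi/k)\le f(b^*)-ck_0^{-2}+O(k_0^{-3}).$$

So the probe is accepted, and the run never again comes within $k_0^{-2}$ of $b^*$. There are finitely many stationary points. Hence one of these rounds ends within $k_0^{-2}$ of a local minimum $b^*$, which is nondegenerate.

Shrink the ball $N$ of (8) so that $c|b-b^*|^2\le f(b)-f(b^*)\le C|\nabla f(b)|^2$ on it. Let $N_\eta=\{b\in N: f(b)\le f(b^*)+\eta\}$. For small $\eta$ and large $k_0$, the last bound in (4) shows that neither a UPS step nor a probe of length at most $1/k_0$ can lead from $N_\eta$ out of $N$. As $f$ never increases, the run stays in $N_\eta$ after round $2k_0$. Then (7) and (8) show that every later round multiplies $f-f(b^*)$ by at most a fixed $\rho^2<1$. The first $2k_0$ rounds are absorbed into $C$. ∎

## 5 A Counterexample

In this section we show that genericity cannot be dropped from Theorem 5(a). Powell [17] showed that exact coordinate descent can cycle on general functions. Our example is a Bethe free energy, and all its block problems are strictly convex. As in the quadratic of section 3, two control nodes push the other nodes back and forth along a curve of stationary points of a slice.

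### 5.1 The model

Let $\Delta=\{(1,0),(-\frac12,\pm\frac{\sqrt3}2)\}$. Define the *transform* of a permutation-invariant function $\mu$ on $\Delta^{14}$ to be the polynomial $\sum_x\mu(x)\prod_{a=1}^{14}(1+m\cdot x_a)$ in $m\in\mathbb R^2$. The three functions $1+m\cdot s$, $s\in\Delta$, form a basis of the affine functions. So the transform is a linear bijection onto the polynomials of degree at most $14$.

For $0<r<1/2$, let $w$ be uniform on the circle of radius $r$. Define a polynomial $p$ of degree $6$ by $p(|m|^2)=\mathbb E(1+m\cdot w)^{12}$. This is the transform of a strictly positive distribution. To see this, draw $w$ and pick $12$ of the $14$ coordinates at random. Sample those independently with probabilities $(1+2w\cdot s)/3$, and the other two uniformly. We have

$$p(\sigma)=1+33r^2\sigma+\tfrac{1485}{8}r^4\sigma^2+\cdots.$$

Put $h(\sigma)=\log p(\sigma)-7\log(1+\sigma)$. At $r_0=\sqrt{7/33}<1/2$ we have $h'(0)=0$ and $h''(0)=735/44-42<0$. We take $r$ slightly above $r_0$, so that $h'$ has a small positive zero $\sigma^*$. We then take $\kappa>0$ small, depending on $r$, and set

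$$D=1-\kappa^2m_1^2,\qquad \sigma(m)=\frac{1+|m|^2}{D}-1,\qquad T(m)=D^6\,p(\sigma(m)).$$

Here $T$ is a polynomial of degree at most $12$. For $\eta\in\{\pm1\}^2$, let $\mu(\cdot,\eta)$ have transform $T(m)(1+2\kappa\eta_1m_1)(1+2\kappa\eta_2m_1)$. It is positive at $\kappa=0$, and hence for small $\kappa$. Define $m^*>0$ by $\sigma(m^*,0)=\sigma^*$, and put $\alpha=28\operatorname{artanh}(\kappa m^*)$.

The graph is $K_{14,14}$, whose nodes we call *main nodes*, together with two *controls*, each joined to all $28$ main nodes. No node is observed.

- A main node has state $(x,\eta)$ and potential $\mu(x,\eta)$.
- The edge between left node $a$ in state $(x,\eta)$ and right node $a'$ in state $(x',\eta')$ has potential $1+x_{a'}\cdot x'_a\in\{\frac12,2\}$.
- The controls have states $z_1,z_2=\pm1$ and potentials $e^{-\alpha z_1}$ and $e^{\alpha z_2}$.
- An edge from control $k$ to a main node has potential $1+z_k\eta_k/2$.

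The blocks will be the two sides and the two single controls. Each is an independent set.

### 5.2 Updating the main nodes

Let the control beliefs have means $u=(u_1,u_2)$, and put $\tau=u_1+u_2$. For small $m$, let $b[m,u]$ be the $(x,\eta)$-marginal of the distribution

$$\frac{\mu(x,\eta)\prod_a(1+m\cdot x_a)}{T(m)}\ \prod_{k=1}^2\frac{(1+u_kz_k)(1+z_k\eta_k/2)}{4(1+\kappa z_km_1)}. \tag{12}$$

Under (12) the $z_k$ are independent with means $u_k$. The marginal of $(x,\eta,z_k)$ has the form (2), so it is the optimal pair belief. Its message to control $k$ is proportional to $1+\kappa z_km_1$.

Let $\nu$ be the law proportional to $b[m,u]/(1+m\cdot x_a)$, and let $g_u(m)=\mathbb E_\nu x_a$. Averaging over $z$, define

$$\ell(m)=\mathbb E\log\Big[T(m)\prod_k(1+\kappa z_km_1)\Big]=7\log(1+|m|^2)+\Lambda(m),$$

where $\Lambda(m)=h(\sigma(m))+\tau\operatorname{artanh}(\kappa m_1)$. Differentiating the transform conditionally on $z$ gives $\nabla\ell=14\,\mathbb E_{b[m,u]}[x_a/(1+m\cdot x_a)]$. It follows that

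$$g_u(m)=\frac{\nabla\ell}{14-m\cdot\nabla\ell}=m+\frac{(\mathrm{Id}+mm^{\mathsf T})\nabla\Lambda}{14-m\cdot\nabla\ell}. \tag{13}$$

Suppose all nodes on one side have belief $b[m,\tilde u]$, the controls have means $u$, and we unclamp the other side. Its new beliefs are $b[m',u]$, provided that

$$\mathbb E_{b[m,\tilde u]}\left[\frac{x_a-m'}{1+g_u(m')\cdot x_a}\right]=0 .$$

To check this, take the factors in (2) proportional to $b[m',u]/(1+m'\cdot x_{a'})$ at the unclamped end and $b[m,\tilde u]/(1+g_u(m')\cdot x_a)$ at the clamped end. Both marginals are then correct, and the message into the unclamped node is proportional to $1+m'\cdot x_{a'}$. By (12), the gradient (3) vanishes at that node.

With $\nu$ formed from $b[m,\tilde u]$, the condition on $m'$ can be rewritten as

$$g_{\tilde u}(m)-m'+W\big(m-g_u(m')\big)=0,\qquad W=\mathbb E_\nu\left[\frac{(x_a-m')x_a^{\mathsf T}}{1+g_u(m')\cdot x_a}\right]. \tag{14}$$

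At $(r,\kappa)=(r_0,0)$ this equation does not involve $u$ or $\tilde u$. There $W=\frac12\mathrm{Id}$ at $m=m'=0$, and (13) gives $g(m)=m-c_0|m|^2m+O(|m|^5)$ with $c_0=-h''(0)/7>0$. The implicit function theorem yields a solution

$$m'=\Psi(m)=m-\tfrac{c_0}{3}|m|^2m+O(|m|^4).$$

We can therefore fix a small closed disc $\mathcal D$ about $0$ on which the following hold for all $(r,\kappa)$ near $(r_0,0)$ and all $u,\tilde u\in[-1,1]^2$:

- $\Psi$ maps $\mathcal D$ into its interior, and $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz;
- $\|W-\frac12\mathrm{Id}\|<\frac14$, and $h''$ is negative and bounded away from $0$ on $\sigma(\mathcal D)$.

We take $r$ close enough to $r_0$ that $(2m^*,0)$ is interior to $\mathcal D$. By reflection symmetry $\Psi_2$ is odd in $m_2$, and $\partial_2\Psi_2\ge\frac12$. So the condition $m_2\neq0$ is preserved.

Now hold $u$ fixed with $\tau\ne0$, and update the two sides alternately, starting from $m_2\ne0$. After the first update $\tilde u=u$. We claim that $m$ converges to a point $(m_1,0)$ with

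$$\tau m_1>0,\qquad 0<|m_1|-m^*\le C_r\kappa|\tau|, \tag{15}$$

where $C_r$ depends only on $r$.

By (4), the changes in the beliefs tend to $0$. The belief $b[m,u]$ determines $m$ continuously, since for fixed $\eta$ it is proportional to $\mu\prod_a(1+m\cdot x_a)$. So $\Psi(\Psi(m))-m\to0$ along the run. The Lipschitz bound gives $|\Psi(\Psi(m))-m|\ge|\Psi(m)-m|$. Hence the limit points form a connected set of fixed points of $\Psi$.

By (13) and (14), the fixed points are the zeros of $\nabla\Lambda$. Since $\tau\ne0$, a zero must have $h'(\sigma)\ne0$. The zeros are thus given by

$$m_2=0,\qquad 2(1+\kappa^2)\,m_1h'(\sigma)+\tau\kappa D=0. \tag{16}$$

This analytic equation fails at $m_1=0$, so it has finitely many solutions in $\mathcal D$. The run converges to one of them.

At that point $W$ is diagonal by symmetry, with $W_{22}\in(0,1)$. Linearizing (14) gives

$$\partial_2\Psi_2=\frac{\lambda+W_{22}}{1+\lambda W_{22}},\qquad \lambda=\partial_2(g_u)_2=1+\frac{2h'(\sigma)}{D\,(14-m\cdot\nabla\ell)}.$$

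If $h'(\sigma)>0$, then $\partial_2\Psi_2>1$, so the nonzero quantity $|m_2|$ would eventually increase at every step. This is incompatible with convergence. Therefore $h'(\sigma)<0$, which means $|m_1|>m^*$. Equation (16) now gives $\tau m_1>0$ and $|h'(\sigma)|\le\kappa|\tau|/(2m^*)$. Since $h''$ is bounded away from $0$, and $\sigma(m_1,0)$ grows with slope at least $2m^*$ for $m_1\ge m^*$, the bound in (15) follows.

### 5.3 Updating the controls

Suppose $-\frac12<u_2<0<u_1<\frac12$ and $\tau>0$. Put all main nodes at the limit (15) and unclamp control 1. If its mean is $v$, each main node sends it a message proportional to $1+z\,e(v)/2$. Here $e(v)\in(-1,1)$ is determined by the clamped mean $\bar\eta$ of $\eta_1$ through

$$\bar\eta=\sum_{z=\pm1}\frac{1+vz}{2}\cdot\frac{e+z/2}{1+ez/2},$$

and $e(u_1)=2\kappa m_1$ by (12). The right side has $v$-derivative in $[0,\frac12]$ and $e$-derivative at least $\frac13$. Hence $-\frac32\le e'(v)\le0$.

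The new mean $u_1'$ is the zero of the increasing function

$$\varphi(v)=\frac{\partial f}{\partial v}=\operatorname{artanh}v+\alpha-28\operatorname{artanh}\big(e(v)/2\big).$$

On $[0,\frac12]$ we have $\varphi'\le\frac43+28<30$. Let $\zeta=28\operatorname{artanh}(\kappa m_1)-\alpha$. By (15) and $\tau<u_1$, we have $0<\zeta\le u_1/2$ once $\kappa$ is small in terms of $r$. Then $\varphi(0)\le-\zeta<0$ and $\varphi(u_1)=\operatorname{artanh}u_1-\zeta\ge u_1/2$. Consequently

$$0<u_1'<\tfrac{59}{60}u_1. \tag{17}$$

UPS steps are continuous, so (17) also holds after a sufficiently long finite alternation of the two sides. If $\tau<0$, the symmetric argument gives $\frac{59}{60}u_2<u_2'<0$.

It remains to avoid $\tau=0$. Start with control means $u$ and all main beliefs equal to $b[m,u]$, where $(m,u)$ ranges over the connected set $\operatorname{int}\mathcal D\times(-1,1)^2$. After any fixed finite sequence of steps, $\tau$ is an analytic function of $(m,u)$.

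This function is not identically zero, because the family contains a stationary point of $f$ with $\tau>0$. To find one, take $m=(m_1,0)$ and

$$u_1=\tanh\big(28\operatorname{artanh}(\kappa m_1)-\alpha\big),\qquad u_2=\tanh\big(28\operatorname{artanh}(\kappa m_1)+\alpha\big).$$

Both controls are then stationary, and $\tau>0$ for $m_1>0$. The left side of the second equation in (16) is positive at $m_1=m^*$, and negative at $m_1=2m^*$ for small $\kappa$. So it vanishes in between.

There are countably many finite sequences of steps. We can therefore choose a start with $m_2\ne0$ and $-\frac12<u_2<0<u_1<\frac12$ from which $\tau$ never vanishes.

The schedule repeats the following stage. Alternate the two sides for sufficiently long, and then update the control with the larger $|u_k|$. Each stage multiplies that mean by a factor in $(0,\frac{59}{60})$. Neither mean is ever zero, so both controls are updated infinitely often. The schedule is thus fair, and $u\to0$.

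At any limit point, each main belief has the form $b[m,0]$, which is symmetric in $\eta_1$ and $\eta_2$. The two controls then receive identical messages, so $\partial f/\partial u_1-\partial f/\partial u_2=2\alpha\ne0$. We have proved:

**Theorem 7** *There are a model on $30$ nodes with strictly positive potentials and no observed nodes, positive initial beliefs, and a fair schedule for which no limit point of UPS is a stationary point of $\mathcal F$.*

## 6 Discussion

Theorem 5 of [1] needs an additional hypothesis, and Theorem 5 above supplies one that leaves the schedule unrestricted. The hypothesis is met almost surely after an arbitrarily small perturbation of the node potentials drawn from a density. For given observed marginals, the same perturbation yields a geometric rate per round, and with probes it yields a strict local minimum.

Our constants come from compactness, so we claim no running time polynomial in the size of the model. We have also assumed positive potentials and exact inner minimization. The counterexample uses large state spaces, and we do not know whether fairness alone suffices for every binary model. The proof of Theorem 2 uses only that the gradient consists of logarithms of Nash functions, which suggests trying it on Kikuchi free energies.

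## References

[1] Y. W. Teh and M. Welling. The unified propagation and scaling algorithm. In *Advances in Neural Information Processing Systems*, volume 14, 2001.

[2] J. S. Yedidia, W. Freeman, and Y. Weiss. Generalized belief propagation. In *Advances in Neural Information Processing Systems*, volume 13, 2000.

[3] A. L. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation. *Neural Computation*, 14, 2002.

[4] J. Shin. The complexity of approximating a Bethe equilibrium. arXiv:1109.1724.

[5] Y. Khoo, T. Tang, and K.-C. Toh. A Bregman ADMM for Bethe variational problem. arXiv:2502.04613.

[6] Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. arXiv:1410.1386.

[7] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Scientiarum Mathematicarum (Szeged)*, 26, 1965.

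[8] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

[9] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] M. Welling and Y. W. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *Uncertainty in Artificial Intelligence*, 2001.

[12] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 1967.

[13] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16, 2004.

[14] M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79, 1972.

[15] Q. Li, Z. Zhu, and G. Tang. Alternating minimizations converge to second-order optimal solutions. In *International Conference on Machine Learning*, 2019.

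[16] G. P. McCormick. A modification of Armijo's step-size rule for negative curvature. *Mathematical Programming*, 13, 1977.

[17] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4, 1973.
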